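\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{exmp}{Example}
\newcommand{\smallsection}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\Ent}{\mathrm H}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\eps}{\varepsilon}

\title{Partially-Typed Annotation:\\ When Is One Pass per Sentence Enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partially-typed datasets spread an annotation budget thinly: each sentence receives one pass, which marks only some entity types. We determine what this restriction costs. The best general bounds for learning with one chosen pass per sentence were $\Omega(D/\eps)$ and $\tO(D^2/\eps)$, where $D$ is the query dimension and $\eps$ the sentence-level error. We close this gap for every menu of annotation tasks. The worst-case cost is $\Lambda D/\eps$ up to logarithms, where $\Lambda$ is an information ratio defined on a single label. The quadratic bound is attained, even with short sentences and one type per pass. If the limit of one pass is imposed only in expectation, the cost falls to $\tT(D/\eps)$ for every model class and every menu. For datasets fixed in advance, a weighted dimension determines the cost of every model class. All upper bounds rest on a new inequality between total correlation and annotation difficulty.
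\end{abstract}

\section{Introduction}

A named entity recognizer often has to be trained on several corpora, each annotated for only some of the target types. Zhi et al.~\cite{zhi} asked whether such data can be as good as the same amount of complete annotation, and how it should be used. They showed that the sentence-level error lies between the mean and the sum of the $N$ partial errors, and they found partial annotation competitive in experiments. Their inequality compares errors of a given model. It leaves open how much annotation is needed to find a good one.

Learning theory has recently reached this question. For feedback of the form ``is this the label?'', Hanneke, Meng, Moran and Shaeiri~\cite{bandit} characterized the sample complexity of every class. Hutton, Melrod and Shao~\cite{hms} allowed an arbitrary menu of yes/no questions, one per example. They defined the query dimension $D$ and proved the bounds $\Omega(D/\eps)$ and $\tO(D^2/\eps)$. They obtained a linear upper bound for balanced menus and left the general gap open.

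We close that gap and identify its cause. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item For every menu, we determine the worst-case sample complexity with one pass per sentence, up to logarithmic factors and a constant factor in $\eps$ (Theorem~\ref{th:main}).
\item We show that the quadratic bound is optimal (Theorem~\ref{th:quad}). Spreading a budget evenly can therefore be polynomially worse than concentrating some of it.
\item We characterize the sample complexity of \emph{every} model class in three settings: one pass in expectation, datasets fixed in advance, and questions from a type hierarchy (Theorem~\ref{th:all}). The second is the setting of~\cite{zhi}.
\end{itemize}

\section{Analysis of Partial Annotation}

We set up the problem, introduce the quantities that govern it, and then state and prove the main theorem. The other two theorems are derived in Section~\ref{sec:compare}.

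\subsection{Problem Setting}

Sentences form a countable set. A \emph{label} is a complete tag sequence, and the set $\cY$ of labels has finite size $K\ge2$. Sentences are drawn independently from an unknown distribution $P$ and labelled by an unknown member $h$ of a known class $\cH$. A predictor $f$ has error $P(f(x)\ne h(x))$. Write $\cH(x)=\{h(x):h\in\cH\}$. We assume that some sentence, say the empty one, has the same label under all of $\cH$. Only the lower bounds use it.

A \emph{menu} is a family of maps $\pi_1,\dots,\pi_N$ on $\cY$. A \emph{pass} over $x$ reveals one value $\pi_i(h(x))$. In NER, $\pi_i$ replaces all tags outside the $i$-th type set by \texttt{O}. As in~\cite{zhi}, the $N$ values together determine the label. A \emph{tree} $T$ is an adaptive sequence of passes over one sentence. We consider three protocols.
\begin{itemize}[leftmargin=*]
\item \textbf{Fixed.} Each sentence gets one pass, whose index is drawn from a known distribution $\lambda$ with full support. These are $N$ datasets with proportions $\lambda$.
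\item \textbf{One.} The learner sees each sentence in turn and chooses its single pass.
\item \textbf{Average.} The learner sees each sentence in turn and chooses a distribution over trees with expected depth at most one. Depth zero is allowed. A tree is drawn and run.
\end{itemize}
In each protocol, $n$ sentences use at most $n$ passes in expectation. Let $m_{\rm fix}(\cH,\eps)$, $m_{\rm one}(\cH,\eps)$ and $m_{\rm avg}(\cH,\eps)$ be the least $n$ for which a randomized learner has expected error at most $\eps$ for all $P$ and $h$. Its output need not belong to $\cH$.

For binary maps, \textbf{One} is the model of~\cite{hms}.\footnote{Their menus may leave some labels inseparable. When their dimension is finite, merging such labels changes nothing. They also ask for error $\eps$ with high probability, say $7/8$. Expected error $\eps/8$ gives this by Markov's inequality. Conversely, a plurality vote over $O(\log(1/\eps))$ runs of such a learner has expected error at most $5\eps$.} The notation $\tO,\tT$ hides powers of the logarithms of $K$, $1/\eps$ and the other displayed parameters. Entropies are in nats.

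\subsection{Dimensions and the Information Ratio}

A \emph{cost} is a function $\kappa\ge0$ on subsets of $\cY$ that vanishes on sets of size at most one, is at least $1$ on pairs, and satisfies
\begin{equation}\label{eq:robust}
C'\subseteq C,\quad |C'|>|C|/2\quad\Longrightarrow\quad \kappa(C')\ge\kappa(C)/2 .
\end{equation}
A set is \emph{$c$-easy} if all its subsets have cost less than $c$. In particular, a $1$-easy set has at most one element.

Our default cost is the one from~\cite{hms}. Let $T(C)$ be the set of leaves of $T$ reached by labels in $C$. For $|C|\ge2$, put
\[
\rho(C)=\min_{T:\,|T(C)|\ge2}\ \operatorname{depth}(T)\,\frac{|C|-1}{|T(C)|-1}.
\]
It satisfies~\eqref{eq:robust} because $|T(C')|\le|T(C)|$ and $|C'|-1\ge(|C|-1)/2$. For fixed datasets we use a second cost $\kappa_\lambda$, which is zero except on pairs:
\[
\kappa_\lambda(\{y,y'\})=1/\lambda\{i:\pi_i(y)\ne\pi_i(y')\}.
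\]

A \emph{witness} is a nonempty set $W$ of label vectors realized by $\cH$ on distinct sentences $x_1,\dots,x_d$. The \emph{$j$-line} through $w\in W$ is $L_j(w)=\{w'_j:w'\in W,\ w'_{-j}=w_{-j}\}$. Define
\[
r_j(W)=\min_{w\in W}\kappa(L_j(w)),\qquad D_\kappa(\cH)=\sup_W\sum_j r_j(W).
\]
Then $D_\rho$ is the query dimension. We write $D_\lambda$ for the dimension with cost $\kappa_\lambda$. Witnesses on one sentence show that every $\cH(x)$ is $\tau$-easy when $\tau>D_\kappa(\cH)$.

Now let $\tau=2^R$ with $R\ge1$, and let $\cC=\{1,2,4,\dots,\tau/2\}$. A \emph{profile} is a joint distribution of a label $Y$ and sets $(Z_c)_{c\in\cC}$, such that $Y$ has $\tau$-easy support and each $Z_c$ is a $c$-easy set containing $Y$. One can think of $Z_c$ as a hint that lowers the difficulty of annotation to $c$. Put $V_c=(Z_{c'})_{c'\ge c}$, and let $V_\tau$ be constant. Note that $Z_1=\{Y\}$.

An \emph{action} $a$ is a possibly randomized map from $\cY$ to a finite set. Let $\err(Y)=1-\max_y\Pr(Y=y)$. For a finite set $\cA$ of actions, define the \emph{gain} and the \emph{information ratio} by
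\[
G(a)=\sum_{c\in\cC}c\,I(V_c;a(Y)),\qquad
\Lambda_{\kappa,\cA}(\tau,\eps)=\sup_{\text{profiles with }\err(Y)\ge\eps}\ \frac{\err(Y)}{\max_{a\in\cA}G(a)} .
\]
We drop the subscripts when $\kappa=\rho$ and $\cA=\{\pi_1,\dots,\pi_N\}$. The ratio involves neither sentences nor a model class.

\subsection{Potential of One Pass per Sentence}

\begin{theo}\label{th:main}
Fix any menu, a power of two $\tau\ge2$, and $0<\eps\le1/32$. Let $D\ge C_0\,\tau\ln\tau\,\ln(K\tau/\eps)$, where $C_0$ is an absolute constant. Let $m^*$ be the supremum of $m_{\rm one}(\cH,\eps)$ over all classes with $D_\rho(\cH)\le D$ whose sets $\cH(x)$ are $\tau$-easy. Then
\[
\Omega\Big(\frac{\Lambda(\tau,16\eps)\,D}{\eps\ln\tau}\Big)\ \le\ m^*\ \le\ \tO\Big(\frac{\Lambda(\tau,\eps/2)\,D}{\eps}\Big).
\]
Both ratios lie between $1/2$ and $3\tau\ln K$.
\end{theo}

\begin{theo}\label{th:quad}
For every power of two $\ell\ge2$ there is an NER problem with sentences of length $O(\log\ell)$, with $K=\ell^4$ labels, and with one entity type and a binary answer per pass, such that for all $0<\eps\le1/32$,
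\[
D_\rho(\cH)=O(\ell\log^2\ell),\qquad m_{\rm avg}(\cH,\eps)=\tO(\ell/\eps),\qquad m_{\rm one}(\cH,\eps)=\Omega\Big(\frac{\ell^2}{\eps\log\ell}\Big).
\]
\end{theo}

A menu is a \emph{hierarchy} if its maps are indicators of sets, any two of which are nested or disjoint.

\begin{theo}\label{th:all}
For every menu, every class with $|\cH|\ge2$, and $0<\eps\le1/4$:
\begin{enumerate}[label=(\alph*)]
\item $m_{\rm avg}(\cH,\eps)=\tT(D_\rho(\cH)/\eps)$;
\item $m_{\rm fix}(\cH,\eps)=\tT(D_\lambda(\cH)/\eps)$;
\item $m_{\rm one}(\cH,\eps)=\tT(D_\rho(\cH)/\eps)$ if the menu is a hierarchy.
\end{enumerate}
\end{theo}

We will often use $\Ent(Y)\ge\err(Y)$. We also use the Donsker--Varadhan inequality for an event $E$ and a real number $s$:
\begin{equation}\label{eq:dv}
\KL(Q\|Q')\ge sQ(E)-\ln\big(1+(e^s-1)Q'(E)\big).
\end{equation}
Taking $s=1$ and $s=-1$ gives
\begin{equation}\label{eq:dv2}
\KL(Q\|Q')\ge Q(E)-2Q'(E),\qquad \KL(Q\|Q')\ge Q'(E)/2-Q(E).
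\end{equation}

\begin{lemm}\label{le:basic}
\begin{enumerate}[label=(\roman*)]
\item For any cost, if a random set $F$ is always $c$-easy, then its \emph{majority} $\{y:\Pr(y\in F)>1/2\}$ is $2c$-easy.
\item If $|C|\ge2$, some $\pi_i$ eliminates at least $(|C|-1)/\rho(C)$ labels of $C$, whatever its answer.
\item $1/2\le\Lambda(\tau,\eps)\le3\tau\ln K$ for $0<\eps\le1/2$.
\end{enumerate}
\end{lemm}

\begin{proof}
(i) A nonempty subset $C$ of the majority has $\E|C\cap F|>|C|/2$. Apply~\eqref{eq:robust} to a value of $F$ that contains more than half of $C$.

(ii) Suppose that each map has an answer eliminating at most $s$ labels of $C$. In any tree $T$, at most $s\operatorname{depth}(T)$ labels leave the path given by these answers. Hence $|T(C)|-1\le s\operatorname{depth}(T)$, and so $s\ge(|C|-1)/\rho(C)$.

(iii) For the lower bound, take $Y$ uniform on a pair and let $Z_c$ be that pair for $c\ge2$. For the upper bound, (ii) lets each pass remove a $1/(2\tau)$ fraction of the remaining candidates. So a tree of depth at most $3\tau\ln K$ identifies $Y$. At most one label in the support follows the path that takes the most likely value of each $\pi_i(Y)$. Thus $\err(Y)\le3\tau\ln K\cdot\max_i\err(\pi_i(Y))$. Finally, $\err(\pi_i(Y))\le\Ent(\pi_i(Y))\le G(\pi_i)$.
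\end{proof}

\smallsection{Upper Bound}
In the next four lemmas, $\kappa$ is any cost and $D\ge\max(1,D_\kappa(\cH))$ is finite. The plan is to show that $c$-easy hints for a whole corpus take only $\tO(D/c)$ nats to describe. A learner can then collect a total gain of at most $\tO(D)$.

The first lemma adapts the polynomial argument of~\cite{sauer} to boxes with unequal sides.

\begin{lemm}\label{le:box}
Let $\kappa(C_j)\ge c>0$ for $j=1,\dots,d$. On any sentences $x_1,\dots,x_d$, the class $\cH$ realizes at most a $2^{2D/c}(3/4)^d$ fraction of $\prod_jC_j$.
\end{lemm}

\begin{proof}
Let $W$ be the realized part of the box. Identify labels with distinct reals. The monomials $w^\alpha$ with $0\le\alpha_j<|C_j|$ span the functions on $W$. Put $k_j=\lfloor|C_j|/2\rfloor\ge1$, and call coordinate $j$ \emph{high} in $\alpha$ if $\alpha_j\ge k_j$.

Let $J$ be a set of more than $2D/c$ coordinates. Every nonempty $W'\subseteq W|_J$ has a point $v$ and a coordinate $j$ whose line has at most $k_j$ labels. Otherwise the sentences in $J$ are distinct, and by~\eqref{eq:robust} $W'$ is a witness of total cost at least $|J|c/2>D$. Take a polynomial in $w_j$ of degree below $k_j$ that is $1$ at $v_j$ and $0$ on the rest of this line. Multiply it by $\prod_{i\in J\setminus\{j\}}\mathbf 1\{w_i=v_i\}$. The product is $1$ at $v$ and $0$ elsewhere on $W'$, and it is a combination of monomials in which $j$ is not high.

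Starting from $W|_J$ and removing such points one at a time, we obtain a triangular system. So every function on $W|_J$ is a combination of monomials that are not high on all of $J$. Consequently, a monomial whose set of high coordinates is $J$ can be rewritten on $W$ using monomials with fewer high coordinates. By induction, the monomials with at most $2D/c$ high coordinates span. Therefore
\[
|W|\le\sum_\alpha2^{2D/c-\#\text{high}(\alpha)}=2^{2D/c}\prod_j\frac{|C_j|+k_j}{2}\le2^{2D/c}\prod_j\frac{3|C_j|}{4}.\qedhere
\]
\end{proof}

The next lemma is the central inequality. Labels that are hard to annotate one at a time must be correlated.

\begin{lemm}\label{le:corr}
For $c>0$, each distribution $\nu$ on $\cY$ can be assigned a $c$-easy set $F_c(\nu)$ with the following property. If a random vector $(Y_1,\dots,Y_b)$ with marginals $\nu_j$ is always realized by $\cH$ on $x_1,\dots,x_b$, then
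\[
\sum_j\Pr\big(Y_j\notin F_c(\nu_j)\big)\le4\Big(\sum_j\Ent(Y_j)-\Ent(Y_1,\dots,Y_b)\Big)+\frac{6D}{c}.
\]
\end{lemm}

\begin{proof}
Start from $\nu$. While the support of the current measure contains a set $C$ with $\kappa(C)\ge c$, subtract the largest possible multiple of the uniform distribution on $C$. Each step shrinks the support. Let $F_c(\nu)$ be the final support. If $s_j$ is the mass subtracted from $\nu_j$, then $\Pr(Y_j\notin F_c(\nu_j))\le s_j$.

To sample from $\bigotimes_j\nu_j$, declare each $j$ active independently with probability $s_j$. An active coordinate chooses one of its subtracted sets and is uniform on it. An inactive coordinate follows the normalized remainder. Let $W$ be the set of realized vectors. Applying Lemma~\ref{le:box} to the active coordinates gives
\[
\Big(\bigotimes_j\nu_j\Big)(W)\le2^{2D/c}\prod_j(1-s_j/4)\le2^{2D/c}e^{-\sum_js_j/4}.
\]
The entropy difference in the statement is the divergence of the joint law from $\bigotimes_j\nu_j$. The joint law is supported on $W$, so this divergence is at least $-\ln(\bigotimes_j\nu_j)(W)$. Rearrange and use $8\ln2<6$.
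\end{proof}

We combine it with entropy pinning~\cite{montanari,rt} and compression by boosting~\cite{my,dmy}.

\begin{lemm}\label{le:hint}
Let $1\le c\le D$ and $n\ge3$. Draw $(P,h)$ from any prior, and then draw $x_1,\dots,x_{2n}$ from $P$. There is a function $\Xi_c$ of the labelled sentences with
\[
\Ent(\Xi_c)=O\big((D/c)\ln^4(nK)\big),
\]
such that for each $t>n$, the tuple $(\Xi_c,x_1,\dots,x_n,x_t)$ determines a $c$-easy set $Z_{c,t}$ containing $h(x_t)$.
\end{lemm}

\begin{proof}
Put $M=\lceil64\ln K\rceil$, $b=\lceil384D/c\rceil$ and $m=Mb$. Fix any $m$ sentences. A \emph{rule} assigns to each position $j$ a $(c/4)$-easy set, depending only on the labels at the other positions.

Let $(Y_1,\dots,Y_m)$ be any random realized vector, and let $\sigma$ be an independent uniform permutation. The numbers
\[
g_k=\E_\sigma\,\Ent(Y_{\sigma(k+1)}\mid Y_{\sigma(1)},\dots,Y_{\sigma(k)})
\]
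are nonincreasing and lie in $[0,\ln K]$. Cut the permuted sequence into $M$ blocks of length $b$. Apply Lemma~\ref{le:corr} with parameter $c/4$ to each block, conditionally on the labels of the earlier blocks. For block $s=0,\dots,M-1$, the expected entropy difference is at most $b(g_{sb}-g_{sb+b-1})$. These bounds sum to at most $b\ln K$. So some rule misses an expected fraction at most $4\ln K/M+24D/(cb)\le1/8$ of the labels. By the finite minimax theorem, one randomized rule does this for every realized vector.

Given $m-1$ labelled sentences $S$ and a new sentence $x$, insert $x$ at a uniform position and apply the randomized rule for the resulting sequence. Let $F_S(x)$ be the majority of this random set. It is $(c/2)$-easy. If $S$ and $x$ are independent draws from any one distribution and are labelled by $h$, then exchangeability and Markov's inequality give $\Pr(h(x)\notin F_S(x))\le1/4$.

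Apply this to all distributions on $\{x_1,\dots,x_n\}$. By minimax again, there is a distribution over subsamples $S$ that misses each of these $n$ labels with probability at most $1/4$. Draw $q=\lceil8\ln n\rceil+1$ subsamples from it. By Hoeffding's inequality, for some outcome their pointwise majority $F$ contains all $n$ labels. The values of $F$ are $c$-easy.

Given the first $n$ sentences, $F$ is specified by at most $qm$ indices and labels. Suppose $n\ge2qm$. By a union bound over the indices, $P(h(x)\notin F(x))$ exceeds $u$ with probability at most $n^{qm}e^{-un/2}$. Integrating, the expected number of misses among the last $n$ sentences is $O(qm\ln n)$. This is also true, trivially, if $n<2qm$.

Let $\Xi_c$ consist of the description of $F$ and the positions and labels of these misses. Put $Z_{c,t}=\{h(x_t)\}$ at a miss and $Z_{c,t}=F(x_t)$ otherwise. Then $\Ent(\Xi_c)=O(qm\ln n\ln(nK))$, and $m=O((D/c)\ln K)$.
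\end{proof}

The learner now follows the information-directed principle of~\cite{rvr}, applied to the hints.

\begin{lemm}\label{le:upper}
Suppose that every $\cH(x)$ is $\tau$-easy, where $\tau=2^R\le2D$. A learner that takes one action from $\cA$ per sentence can reach expected error $\eps$ with
$\tO\big((1+\Lambda_{\kappa,\cA}(\tau,\eps/2))D/\eps\big)$ sentences.
\end{lemm}

\begin{proof}
First fix a finitely supported prior on $(P,h)$. In the first $n$ rounds the learner only records the sentences. In round $t>n$, let $S_t$ be everything it has recorded, including $x_t$. Given $S_t$, the law of $(h(x_t),(Z_{c,t})_{c\in\cC})$ is a profile. Call its error $\eta_t$. The learner takes an action of maximum gain $G_t$ and records the answer $O_t$.

Given $S_t$, the variable $V_c$ of this profile is a function of $\Xi_{\ge c}=(\Xi_{c'})_{c'\in\cC,\,c'\ge c}$. The chain rule and Lemma~\ref{le:hint} give
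\[
\sum_{t=n+1}^{2n}\E G_t\le\sum_{c\in\cC}c\sum_tI(\Xi_{\ge c};O_t\mid S_t)\le\sum_{c\in\cC}c\,\Ent(\Xi_{\ge c})=O\big(RD\ln^4(nK)\big).
\]
By definition, $\eta_t\le\eps/2+\Lambda_{\kappa,\cA}(\tau,\eps/2)\,G_t$. So for $n$ of the stated order, some round $t$ has $\E\eta_t\le\eps$. Output the function that maps $x$ to the most likely label of $x_t$, given the first $t-1$ rounds and $x_t=x$. Its expected error is $\E\eta_t$.

It remains to remove the prior. Deterministic learners with $2n$ rounds form a countable product of finite sets, which is compact. The expected error under each $(P,h)$ is continuous on this product. The minimax theorem~\cite{fan} therefore yields one randomized learner with expected error at most $\eps$ for all $(P,h)$.
\end{proof}

\smallsection{Lower Bound}
Conversely, every profile can be turned into a model class on which the learner is stuck at that profile. The construction resembles a superposition code~\cite{cover}.

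\begin{lemm}\label{le:lower}
Take a profile for the cost $\rho$, with $\eta=\err(Y)>0$ and $G=\max_iG(\pi_i)$. Let $b\ge C_1\tau\ln(K\tau/\eta)$ be a multiple of $\tau$, where $C_1$ is a large absolute constant. There is a finite class $\cH$, with all sets $\cH(x)$ $\tau$-easy, such that
\[
D_\rho(\cH)\le8bR,\qquad m_{\rm one}(\cH,\eps)\ge\frac{b\,\eta}{1536\,\eps\,G}\quad\text{for all }0<\eps\le\eta/16.
\]
\end{lemm}

\begin{proof}
\emph{The class.} Build a rooted tree with levels $\tau,\tau/2,\dots,1$. The root has level $\tau$, and each node of level $2c$ has $B_c=2^{b/c}$ children. The number of nodes of level $c$ is $n_c\le2^{2b/c}$.

A sentence $x$ assigns a value $x(v)$ of $V_c$ to each node $v$ of level $c$. Generate these values from the top down. Each child draws independently from the law of $V_c$, given that $V_{2c}$ is the value of its parent. Let $P_0$ be the resulting distribution. Since $V_c$ determines $V_{2c}$, every path from the root follows the profile. For a leaf $u$, let $h_u(x)$ be the label determined by $x(u)$. Let $\cH=\{h_u\}$ on the support of $P_0$, and add an empty sentence with a constant label. Each $\cH(x)$ is $\tau$-easy, because the support of $Y$ is.

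\emph{Its dimension.} Let $W$ be a witness. Each node of level $c$ gives a box with $c$-easy sides, namely its sets $Z_c$, and these $n_c$ boxes cover $W$. If $r_j(W)\ge2c$, then by~\eqref{eq:robust} such a side contains at most half of every $j$-line. Impose the sides at these coordinates one at a time. Each at least halves the remaining part of $W$, since that part is a union of whole $j$-lines. So at most $\log_2n_c\le2b/c$ coordinates have $r_j\ge2c$. The same argument with singleton sides shows that at most $2b$ coordinates have $r_j>0$. All $r_j$ are below $\tau$. Summing over the ranges $(0,2)$ and $[2c,4c)$ gives $\sum_jr_j\le4b+8b(R-1)\le8bR$.

\emph{One round.} Let $U$ be a random leaf with law $\mu$. Let $U_c$ be its ancestor of level $c$, so that $U_1=U$, and write $\mu(v)=\Pr(U_c=v)$. Call $\mu$ \emph{spread} if $\mu(v)\le2\sqrt{B_c}/n_c$ for every node $v$ of every level $c\in\cC$. Draw $x\sim P_0$ independently of $U$. We claim that for spread $\mu$, any choice of pass $i(x)$ and any predictor $f$ satisfy
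\begin{equation}\label{eq:step}
\sum_{c\in\cC}c\,I\big(U_c;\pi_{i(x)}(h_U(x))\mid x\big)\le2G,\qquad \Pr\big(f(x)\ne h_U(x)\big)\ge\eta/2.
\end{equation}

Put $\zeta^2=2R\,2^{-b/\tau}\le1$. The squared masses on level $c'$ sum to at most $2/(n_{2c'}\sqrt{B_{c'}})$. So for every level $c\le\tau$,
\begin{equation}\label{eq:squares}
\sum_{w\text{ of level}<c}\mu(w)^2\le\zeta^2/n_c .
\end{equation}
Let $v$ have level $c$, let $c'\le c$, and let $g$ be a $[0,1]$-valued function of $V_{c'}$. For a node $w$ of level $c''\ge c'$, write $\bar g(w)=\E[g(V_{c'})\mid V_{c''}=x(w)]$. Telescoping over levels,
\begin{equation}\label{eq:mart}
\sum_{\substack{w\text{ in the subtree of }v\\ \text{of level }c'}}\mu(w)\bar g(w)-\mu(v)\bar g(v)
=\sum_{\substack{w\text{ strictly below }v\\ \text{of level}\ge c'}}\mu(w)\big(\bar g(w)-\bar g(\operatorname{parent}w)\big).
\end{equation}
In top-down order, the terms on the right are martingale differences bounded by $\mu(w)$.

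We use this twice. For fixed $x$, let $\hat p_v$ be the law of $h_U(x)$ given $U_c=v$, and let $p_v$ be the law of $Y$ given $V_c=x(v)$. First take $c'=1$ and let $g$ indicate a label. Then~\eqref{eq:squares}, \eqref{eq:mart} and Cauchy--Schwarz give
\begin{equation}\label{eq:l1}
\E_x\sum_{v\text{ of level }c}\mu(v)\|\hat p_v-p_v\|_1\le K\zeta .
\end{equation}
Cauchy--Schwarz and $\int_0^1(1+\ln s)^2ds=1$ give $|s\ln s-t\ln t|\le\sqrt{|s-t|}$ on $[0,1]$. So the images of $\hat p_v$ and $p_v$ under any map have entropies within $\sqrt{K\|\hat p_v-p_v\|_1}$ of each other.

Second, take $v$ to be the root and $g=\Ent(\pi_i(Y)\mid V_c=\cdot\,)/\ln K$. There are at most $K^K$ such functions, one for each partition of $\cY$. By Azuma's inequality, the largest absolute value of~\eqref{eq:mart} among them has expectation at most $\zeta\sqrt{2\ln(2K^K)}\le2K\zeta$. Combining the two estimates with Jensen's inequality,
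\[
\E_x\max_i\Big|\Ent\big(\pi_i(h_U(x))\mid U_c\big)-\Ent\big(\pi_i(Y)\mid V_c\big)\Big|\le K\sqrt\zeta+2K\zeta\ln K\le3K^2\sqrt\zeta,
\]
where the first entropy is taken with $x$ fixed. The case $c=\tau$ covers the unconditional entropies.

So the sum in~\eqref{eq:step} is at most $G+6\tau K^2\sqrt\zeta$. By~\eqref{eq:l1} at the root, the error in~\eqref{eq:step} is at least $\eta-K\zeta$. Lemma~\ref{le:basic}(iii) gives $G\ge\eta/(3\tau\ln K)$, so the claim follows when $C_1$ is large.

\emph{Many rounds.} Let $U$ be uniform, and run a deterministic learner for $n\le b/(48G)$ rounds on $P_0$. We add a referee who keeps the posterior spread. After each answer, let $\mu'$ be the posterior of $U$, given the record so far and the referee's earlier announcements. Call a node $v$ of level $c\in\cC$ \emph{heavy} if $\mu'(v)>\sqrt{B_c}/n_c$. The referee stops the game if some $U_c$ is heavy, or if that event has $\mu'$-probability at least $1/2$. Otherwise the referee announces that the game continues. This announcement gives heavy nodes mass zero and at most doubles the other masses. So every round begins with a spread posterior.

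Let $S$ be the whole record. Fresh sentences are independent of $U$. The announcements have total entropy at most $\ln(n+1)$. By~\eqref{eq:step} and the chain rule,
\[
\sum_{c\in\cC}c\,I(U_c;S)\le2nG+\tau\ln(n+1).
\]
Let $E_c$ be the event that the game stops with $U_c$ heavy. The heavy nodes are determined by $S$ and make up at most a $1/\sqrt{B_c}$ fraction of their level. So~\eqref{eq:dv} with $s=\ln\sqrt{B_c}$ gives
\[
I(U_c;S)\ge\Pr(E_c)\,\frac{b\ln2}{2c}-\ln2 .
\]
By the stopping rule,
\[
\Pr(\text{stop})\le2\sum_c\Pr(E_c)\le\frac6b\big(2nG+\tau\ln(2n+2)\big)\le\frac12 .
\]
The last step uses $n\le b\tau\ln K/\eta$ and a large $C_1$. If the game does not stop, the final posterior is spread. By~\eqref{eq:step}, the expected error is at least $\eta/4$. Averaging extends this to randomized learners.

\emph{Small $\eps$.} Put $p=16\eps/\eta$. Draw from $P_0$ with probability $p$, and present the empty sentence otherwise. In at most $b/(96pG)$ rounds, there are at most $b/(48G)$ draws from $P_0$ with probability at least $1/2$. Conditioning on the positions of these draws, the expected error is at least $p\eta/8=2\eps$. This gives the stated bound.
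\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemmas~\ref{le:upper} and~\ref{le:basic}(iii) give the upper bound and the range of $\Lambda$. For the lower bound, choose a profile with $\eta\ge16\eps$ and $\eta/G\ge\Lambda(\tau,16\eps)/2$. Apply Lemma~\ref{le:lower} with the largest multiple $b$ of $\tau$ such that $8bR\le D$.
\end{proof}

\subsection{Connection to Existing Methods}

Marginal likelihood training~\cite{greenberg} rewards agreement with the observed partial annotations, and it is justified in~\cite{zhi} as a surrogate for the summed partial errors. Such agreement alone does not guarantee the rate in Theorem~\ref{th:all}(b).

\begin{exmp}\upshape
Let the labels be \texttt{O}, \texttt{PER} and \texttt{LOC}. Fix an integer $d\ge2$. A fraction $1/d$ of the data is annotated for \texttt{PER}, and the rest for \texttt{LOC}. On infinitely many nonempty sentences, let $\cH$ contain the constant \texttt{O} and every function that is \texttt{LOC} on at most $d$ sentences and \texttt{PER} elsewhere.

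A witness on one such sentence costs at most $d$. On two or more, the all-\texttt{O} vector has no neighbour, and the other vectors give total cost at most $d$. So $D_\lambda\le d$, and $\tO(d/\eps)$ sentences suffice.

Now let the target be the constant \texttt{O}, and let $P$ be so diffuse that repeats are negligible. Among $n\le d^2/4$ sentences, at most $d$ are annotated for \texttt{PER} with probability at least $3/4$. Label those sentences \texttt{LOC} and all others \texttt{PER}. This hypothesis agrees with every annotation and has error $1$. A minimizer of the partial errors can thus need $\Omega(D_\lambda^2)$ sentences if it breaks ties badly.
\end{exmp}

\section{Comparison of Protocols}\label{sec:compare}

It remains to estimate the information ratio. We do this for one hard menu and then for the three settings of Theorem~\ref{th:all}. Throughout, $G$ denotes the maximum gain of the profile under discussion.

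\subsection{A Menu with Quadratic Cost}

The label will have two halves, and each half is cheap to read once the other is known. One half also has a slow direct route, but a single pass along that route says nothing about the other half.

\begin{proof}[Proof of Theorem~\ref{th:quad}]
Let $\ell=2^q$. A label is a pair $(k,s)$, where $k=(k_1,k_2)\in[\ell]^2$ and $s\in[\ell^2]$. View both $k$ and $s$ as strings of $2q$ bits. The menu consists of all questions of the forms
\[
k_1=a;\qquad k_2=a;\qquad k=a\text{ and bit $j$ of $s$ is }1;\qquad s=a\text{ and bit $j$ of $k$ is }1 .
\]
Questions that differ only in $a$ are mutually exclusive. Give each of these $2+4q$ groups a token position, and make each question an entity type. Tag a token with the question in its group that holds, or with \texttt{O} if none does. A pass for one type then answers exactly one question.

At most $2\ell+2q$ passes identify a label, so $\cY$ is $\tau$-easy for $\tau=4\ell$. If $s$ is known, $2q$ passes suffice. We therefore get a profile by taking $Y$ uniform, $Z_c=\{Y\}$ for $c\le2q$, and $Z_c=\{y:s(y)=s(Y)\}$ for $c>2q$. Its error is at least $1/2$.

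An answer of the first two forms is independent of $s$ and has entropy $O(q/\ell)$. It contributes only for $c\le2q$, so its gain is $O(q^2/\ell)$. An answer of the last two forms is positive with probability $1/(2\ell^2)$. It has entropy $O(q/\ell^2)$ and gain $O(q/\ell)$. Hence $G=O(q^2/\ell)$.

Lemma~\ref{le:lower} with $b=\Theta(\ell q)$ gives a class with $D_\rho=O(\ell q^2)$ and $m_{\rm one}=\Omega(\ell^2/(q\eps))$. The bound on $m_{\rm avg}$ follows from Theorem~\ref{th:all}(a), which is proved next.
\end{proof}

\subsection{Three Settings with Linear Cost}

In this subsection, put $\theta=1/(4R)$.

\begin{lemm}[Average]\label{le:avg}
For each tree $T$ of positive depth that repeats no pass along a path, let $\cA$ contain the action that runs $T$ with probability $1/\operatorname{depth}(T)$ and otherwise does nothing. Then $\Lambda_{\rho,\cA}\le64R^2\ln K$.
\end{lemm}

\begin{proof}
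Fix a profile, and let $Z_\tau$ be the support of $Y$. For $c=2,4,\dots,\tau$, put
\[
F_c=\{y:\Pr(y\in Z_c)>\theta\},\qquad \eta_c=\Pr(Y\notin F_c).
\]
Then $\eta_\tau=0$.

Let $C\subseteq F_c$ have at least two labels. Some value of $Z_c$ contains more than $\theta|C|$ of them. If it contains at least two, Lemma~\ref{le:basic}(ii) gives a pass that eliminates at least $\theta|C|/(2c)$ labels. Otherwise $\theta|C|<1$, and any pass that is nonconstant on $C$ does so. Thus a tree of depth at most $4c\ln K/\theta$ produces a guess $\hat Y_c$ that equals $Y$ whenever $Y\in F_c$. By the definition of the gain,
\[
I(Z_c;\hat Y_{2c})\le\gamma:=8G\ln K/\theta\qquad\text{for all }c\in\cC .
\]

For $2\le c<\tau$, let $\alpha=\Pr(\hat Y_{2c}\in Z_c\setminus F_c)$. Since $Y\in Z_c$, both $\eta_c$ and $\Pr(\hat Y_{2c}\notin F_c)$ are at most $\alpha+\eta_{2c}$. If $Z_c$ and $\hat Y_{2c}$ were independent, the event defining $\alpha$ would have probability at most $\theta(\alpha+\eta_{2c})$. So~\eqref{eq:dv2} gives $\alpha\le\gamma+2\theta(\alpha+\eta_{2c})$, and hence
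\[
\eta_c\le(\eta_{2c}+\gamma)/(1-2\theta).
\]
Since $(1-2\theta)^R\ge1/2$, we obtain $\eta_2\le2(R-1)\gamma$. Finally, $\err(\hat Y_2)\le\Ent(\hat Y_2)=I(Z_1;\hat Y_2)\le\gamma$. Therefore $\err(Y)\le\eta_2+\gamma\le2R\gamma=64R^2G\ln K$.
\end{proof}

\begin{lemm}[Fixed]\label{le:fix}
Let $\cA$ consist of the single action $y\mapsto(i,\pi_i(y))$ with $i\sim\lambda$. Then $\Lambda_{\kappa_\lambda,\cA}\le2304R$.
\end{lemm}

\begin{proof}
Fix a profile. We may assume $G\le\theta/576$, since otherwise $\err(Y)\le1\le2304RG$. Put $I_c=\E_{i\sim\lambda}I(Z_c;\pi_i(Y))$, so that $\sum_ccI_c\le G$. Let $a_i$ be a most likely value of $\pi_i(Y)$, and define
\[
u_i=\Pr(\pi_i(Y)\ne a_i),\qquad \delta(y)=\lambda\{i:\pi_i(y)\ne a_i\},\qquad \eta_c=\Pr\big(\delta(Y)>1/(2c)\big).
\]
Two labels with $\delta\le1/(2c)$ form a pair of cost at least $c$. So a $c$-easy set contains at most one such label. In particular, $\err(Y)\le\eta_\tau$. By Markov's inequality, $\eta_1\le2\E_iu_i\le2I_1\le2G$. We claim that for $c\in\cC$,
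\begin{equation}\label{eq:rec}
\eta_c\le\theta/16\quad\Longrightarrow\quad \eta_{2c}\le(1+2\theta)\eta_c+16cI_c .
\end{equation}
Since $(1+2\theta)^R<2$, induction then gives $\eta_c\le36G\le\theta/16$ at every level up to $\tau$. This proves the lemma.

To prove~\eqref{eq:rec}, let $p(Z)=\Pr(\delta(Y)\le1/(2c)\mid Z_c=Z)$. When it is positive, it is the conditional probability of a single label $f(Z)$. We have $\E(1-p)=\eta_c$ and
\[
\eta_{2c}-\eta_c=\E\big[p\,\mathbf 1\{\delta(f)>1/(4c)\}\big].
\]
The values of $Z$ with $p<\theta$ contribute at most $2\theta\,\E(1-p)=2\theta\eta_c$.

Let $\Delta_i(Z)$ be the divergence of the law of $\pi_i(Y)$ given $Z_c=Z$ from its unconditional law. Call $i$ \emph{unsure} if $u_i>\theta/4$. For unsure $i$, apply the second inequality of~\eqref{eq:dv2} to the event $\pi_i(Y)\ne\pi_i(f(Z))$. This gives $\Delta_i(Z)\ge\theta/8-(1-p(Z))$, which is trivial when $p(Z)=0$. So $I(Z_c;\pi_i(Y))\ge\theta/16$. The unsure indices therefore have $\lambda$-mass at most $16I_c/\theta\le1/(8c)$.

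Now suppose that $p(Z)\ge\theta$ and $\delta(f(Z))>1/(4c)$. Indices of total mass at least $1/(8c)$ are not unsure and have $\pi_i(f(Z))\ne a_i$. For each of them, the first inequality of~\eqref{eq:dv2} gives $\Delta_i(Z)\ge p(Z)-\theta/2\ge p(Z)/2$. So these values of $Z$ contribute at most $16cI_c$, and~\eqref{eq:rec} follows.
\end{proof}

\begin{lemm}[Hierarchy]\label{le:hier}
If the menu is a hierarchy, then $\Lambda=O(\ln K)$.
\end{lemm}

\begin{proof}
Fix a profile with error $\eta>0$. If a set in the menu has probability in $[\eta/4,1-\eta/4]$, then $G\ge\eta/4$. Suppose that none does. The sets of probability above $1-\eta/4$, together with $\cY$, form a chain. Let $A^*$ be the smallest of them.

Let $A_1,A_2,\dots$ be the maximal menu sets strictly inside $A^*$, with probabilities $p_1\ge p_2\ge\cdots$. They are disjoint, and $p_1<\eta/4$. Since the menu separates labels, they cover all but at most one label of $A^*$. So $\sum_kp_k\ge3\eta/4$, and some $k$ has $kp_k\ge3\eta/(4+4\ln K)$. If $k=1$, then $G\ge p_1$ and we are done.

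By Lemma~\ref{le:basic}(ii), a set with one label from each of $k'$ of the $A_j$ has cost at least $k'-1$. So a $c$-easy set meets at most $c$ of the $A_j$, and in particular $k\le\tau$. Choose $c\in\cC$ with $k/4<c\le k/2$. For some $j\le k$, the set $Z_c$ meets $A_j$ with probability at most $1/2$. Yet it meets $A_j$ whenever $Y\in A_j$. Therefore $I(Z_c;\mathbf 1\{Y\in A_j\})\ge p_k\ln2$, and $G\ge kp_k\ln2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Let $D\ge1$ be the relevant dimension. If $D$ is finite, take a power of two $\tau\in(D,2D]$. The upper bounds follow from Lemma~\ref{le:upper} together with Lemmas~\ref{le:avg}, \ref{le:fix} and~\ref{le:hier}.

The lower bounds follow the argument of~\cite{bandit,hms}. Take a witness $W$ with total cost $r=\sum_jr_j>0$, and choose the target uniformly from $W$. Give $x_j$ probability $4\eps r_j/r$, and give the rest to the empty sentence. In $n\le r/(400\eps)$ rounds, $x_j$ appears at most $r_j/100$ times in expectation. Fix $j$ with $r_j>0$, and reveal the labels at all other sentences of the witness. The label of $x_j$ is then uniform on a line $C$ of cost at least $r_j$.

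Under \textbf{Average}, which includes \textbf{One}, the sentence $x_j$ receives more than $r_j/10$ passes with probability at most $1/10$. Once the sentences and all coins are fixed, the passes over $x_j$ form a tree. Truncated at depth $r_j/10$, it reaches at most $1+|C|/10$ leaves on $C$, so it guesses correctly with probability at most $6/10$. The learner thus errs at $x_j$ with probability at least $3/10$.

Under \textbf{Fixed}, $C$ is a pair, and some pass separates it with probability at most $1/100$. The same error bound follows. In both cases the expected error is at least $1.2\eps$. Take the supremum over witnesses.
\end{proof}

\subsection{Cost Comparison}

\begin{table}[ht]
\centering
\caption{Sentences needed for error $\eps$, up to logarithmic factors.}
\label{tab:cost}
\begin{tabular}{lll}
\toprule
Protocol & Cost & Scope\\
\midrule
One pass in expectation & $D_\rho/\eps$ & every class, every menu\\
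One pass, hierarchy & $D_\rho/\eps$ & every class\\
One pass, any menu & $\Lambda D_\rho/\eps$, up to $D_\rho^2/\eps$ & worst class, as in Theorem~\ref{th:main}\\
Fixed datasets & $D_\lambda/\eps$ & every class, every menu\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:cost} also quantifies the equal-budget comparison of~\cite{zhi}. Let $d$ be the query dimension for the menu that reveals the whole label; this is the DS dimension~\cite{ds}. Fully-typed learning needs $\tT(d/\eps)$ sentences, which is $\tT(Nd/\eps)$ passes. For uniform $\lambda$, every pair costs at most $N$, so $D_\lambda\le Nd$. Up to logarithms, partially-typed datasets of equal size therefore save the factor $Nd/D_\lambda\ge1$. The saving is large when the alternatives left open by the model class disagree on many of the datasets.

\section{Related Work}

Two lines of research bear on these results: multiclass learning and learning from incomplete annotations.

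\subsection{Multiclass Learning}

Daniely and Shalev-Shwartz~\cite{ds} introduced the DS dimension, and Brukhim et al.~\cite{brukhim} showed that it characterizes learnability. Pabbaraju~\cite{pab} obtained the optimal sample complexity using the algebraic Sauer lemma of~\cite{sauer}. Lemma~\ref{le:box} uses the same algebra. Lemmas~\ref{le:corr} and~\ref{le:hint} extend its reach from lists that are short to lists that are easy under an arbitrary cost. Information ratios are due to Russo and Van Roy~\cite{rvr}, and Lattimore and Szepesv\'ari~\cite{ls} combined them with minimax duality for partial monitoring. Our ratio weights information by the difficulty of the hint it concerns, and Lemma~\ref{le:lower} gives it a converse.

\subsection{Learning from Incomplete Annotations}

Greenberg et al.~\cite{greenberg} and Zhi et al.~\cite{zhi} integrate partially-typed NER datasets by marginal likelihood. Ning et al.~\cite{ning} compare partial and complete annotation through mutual information and experiments. Wang et al.~\cite{wang} and Fotakis et al.~\cite{fotakis} give guarantees for indirect or coarse labels in terms of a worst-case separation parameter. The dimension $D_\lambda$ instead charges each ambiguity at its own separation.

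Hu et al.~\cite{hu} study questions from a label hierarchy empirically. The closest theory is~\cite{bandit,hms}, from which we take the witnesses, the cost $\rho$ and the linear lower bound. Theorem~\ref{th:all}(c) extends the characterization of~\cite{bandit} from singleton questions to all hierarchies, with more logarithmic factors. Theorem~\ref{th:quad} shows that the upper bound of~\cite{hms} is optimal up to logarithms. Theorem~\ref{th:all}(a) shows that their dimension does characterize the cost once the budget is imposed in expectation.

\section{Conclusion}

The price of allowing only one pass per sentence is governed by an information ratio of the annotation menu. It is logarithmic for hierarchies and can be nearly as large as the query dimension. Allowing an occasional sentence to be annotated in depth removes it, up to logarithms, at the same expected budget.

Our results assume a realizable target and a common sentence distribution, and the learners are not computationally efficient. The hidden factors include powers of $\ln K$, which can grow linearly with sentence length, so the bounds are most informative for large type inventories. Reducing this dependence, handling noisy annotators, and characterizing each individual class under a general one-pass menu remain open.

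\begin{thebibliography}{99}\small
\bibitem{brukhim} N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.
\bibitem{cover} T. Cover. Broadcast channels. \emph{IEEE Trans. Inform. Theory}, 1972.
\bibitem{ds} A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.
\bibitem{dmy} O. David, S. Moran, A. Yehudayoff. Supervised learning through the lens of compression. NeurIPS, 2016.
\bibitem{fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 1953.
\bibitem{fotakis} D. Fotakis, A. Kalavasis, V. Kontonis, C. Tzamos. Efficient algorithms for learning from coarse labels. COLT, 2021.
\bibitem{greenberg} N. Greenberg, T. Bansal, P. Verga, A. McCallum. Marginal likelihood training of BiLSTM-CRF for biomedical named entity recognition from disjoint label sets. EMNLP, 2018.
\bibitem{sauer} S. Hanneke, Q. Meng, S. Moran, A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. 2026.
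\bibitem{bandit} S. Hanneke, Q. Meng, S. Moran, A. Shaeiri. PAC learning with bandit feedback: Sharp sample complexity in the realizable setting. arXiv:2605.25678, 2026.
\bibitem{hu} P. Hu, Z. Lipton, A. Anandkumar, D. Ramanan. Active learning with partial feedback. ICLR, 2019.
\bibitem{hms} C. Hutton, A. Melrod, H. Shao. PAC learning with query feedback. arXiv:2610.24332, 2026.
\bibitem{ls} T. Lattimore, C. Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.
\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 2008.
\bibitem{my} S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. \emph{J. ACM}, 2016.
\bibitem{ning} Q. Ning, H. He, C. Fan, D. Roth. Partial or complete, that's the question. NAACL, 2019.
\bibitem{pab} C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
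\bibitem{rt} P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
\bibitem{rvr} D. Russo, B. Van Roy. Learning to optimize via information-directed sampling. NeurIPS, 2014.
\bibitem{wang} K. Wang, Q. Ning, D. Roth. Learnability with indirect supervision signals. NeurIPS, 2020.
\bibitem{zhi} S. Zhi, L. Liu, Y. Zhang, S. Wang, Q. Li, C. Zhang, J. Han. Partially-typed NER datasets integration: Connecting practice to theory. arXiv:2005.00502, 2020.
\end{thebibliography}

\end{document}
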